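# The Farkas vector and the response of MacArthur's resource-competition model near its phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract** – Ecosystems live in changing environments, whereas the theory of their collective phases mostly describes stationary states. In the high-dimensional version of MacArthur's resource-competition model, the 'shielded' phase ends where a random linear system loses its non-negative solutions and a Farkas vector appears. Here we prove that for heterogeneous influxes, close to this transition and on long time scales, the nonlinear dynamics reduces to one explicit differential equation for the amplitude of that vector. The equation allows for weak, slow changes of the influx in arbitrary directions, for a small scatter of metabolic costs and for nonlinear depletion. It shows that a single component of such a change reaches the resource availabilities, and that this component is remembered for a long time. For i.i.d. bounded strategies, binary ones included, the result holds when the number $N$ of resources diverges first. For i.i.d. Gaussian strategies it extends into the finite-size window of the transition. There the time scale is $N^{3/4}$, and the distance from the transition is a Gaussian random variable whose variance we determine.

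## Introduction

A soil or gut community rarely sees the same food supply for long. Whether it can buffer such changes depends on its stationary states and on how quickly it moves between them. For communities with many species, random models have said much about the first question and little about the second.

Tikhonov and Monasson [1] found by a replica calculation that MacArthur's model [2] has a vulnerable and a shielded phase. In the latter the community makes all resources equally available, although they are supplied unevenly. Landmann and Engel [3] traced the transition to the non-negative solvability of a random linear system, which they studied through Farkas' lemma. A related convex-hull criterion appears in [4]. Altieri and Franz [5] discussed marginal stability, and dynamical mean-field equations were analysed in the steady state in [6].

A special case of the dynamics is gradient descent on an exponential loss, whose long-time behaviour for a fixed data set is known [7]. Beck, Levi and Bar-Sinai [8] showed that it can become arbitrarily slow near the separability threshold, and they solved a one-dimensional toy model. To our knowledge neither the response to a changing environment nor the dynamics inside the finite-size window has been determined.

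In the present letter we determine both near the critical line, for heterogeneous influxes and weak, slow driving. The finite-size statements require Gaussian strategies. The Farkas vector, an auxiliary object in [3], turns out to be the only slow direction of the ecosystem. We first identify this direction and then compute the potential along it. Complete proofs are given in the supplementary material.

## The model

We consider $S=\alpha N$ species with abundances $n_\mu$ and $N$ resources with availabilities $h_i$:

$$\frac{dn_\mu}{dt}=n_\mu\Big[\sum_i\sigma_{\mu i}(h_i-1)-\epsilon x_\mu\Big],\qquad h_i=1-f_i\big(T_i-R_i(t)\big),\qquad T_i=\sum_\mu\sigma_{\mu i}n_\mu .\tag{1}$$

The following random quantities are mutually independent.

- The strategies $\sigma_{\mu i}$ are i.i.d. with mean $p>0$ and variance $s^2>0$. We put $m=p/s$. Binary strategies have $s^2=p(1-p)$.
- The reference influx is $R_i=1+\delta R_i$, with i.i.d. centred Gaussian $\delta R_i$ of variance $r^2/N$ and fixed $r>0$.
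- The cost fluctuations $x_\mu$ are i.i.d. standard Gaussian.
- The initial abundances are $n_\mu(0)=e^{\ell_\mu}/(pS)$, with i.i.d. bounded $\ell_\mu$.

The depletion functions are locally Lipschitz on the range of their argument. For a constant $K$ they obey

$$|f_i(a)-\gamma_ia|\le K\,af_i(a),\qquad K^{-1}\le\gamma_i\le K.\tag{2}$$

This holds for any fixed increasing function that vanishes at zero, is $C^2$ nearby and has positive slope there. For binary strategies and constant influx it also covers the rule $h_i=R_i/T_i$ of [1].

Let $g$ be standard Gaussian, $G=(g-\kappa)_+$, and

$$H=\mathbb P(G>0),\qquad J=\mathbb EG,\qquad I=\mathbb EG^2=H-\kappa J .$$

The critical line of [1,3] can be written as

$$\alpha_c=1/H,\qquad m^2r^2=\kappa H/J,\tag{3}$$

where the second equation fixes $\kappa>0$. We approach this line with a scale $L=L_N\to\infty$:

$$\frac{HI}{2J}L^2(\alpha_c-\alpha)\to\Delta,\qquad \epsilon=\frac{\varepsilon}{L^3},\qquad \mathbf R(t)=\mathbf R+\frac{\boldsymbol\phi(t/L^3)}{mL^2}.\tag{4}$$

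Here $\Delta\in\mathbb R$ and $\varepsilon\ge0$ are fixed. The driving $\boldsymbol\phi$ is any $C^1$ curve in $\mathbb R^N$ with Euclidean norms $|\boldsymbol\phi|,|\boldsymbol\phi'|\le K$. It may be chosen with full knowledge of the community. We treat two cases.

**(G)** The strategies are Gaussian and $L^2/\sqrt N\to\vartheta\in[0,\infty)$.

**(B)** The strategies are bounded and $L$ diverges sufficiently slowly with $N$. Here $\vartheta=0$.

## Relation to the Farkas vector

For $\epsilon=0$ and constant influx, a shielded stationary state is a solution of

$$\hat\sigma^T\mathbf n=\mathbf R,\qquad \mathbf n\ge0.\tag{5}$$

If there is none, there is a *Farkas vector* $\mathbf y$, with $\hat\sigma\mathbf y\ge0$ and $\mathbf R\cdot\mathbf y<0$. To connect it with the dynamics we introduce the accumulated resource surplus

$$\mathbf v(t)=s\int_0^t(\mathbf h-\mathbf 1)\,dt'.$$

Integrating (1) gives

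$$\nu_\mu:=pSn_\mu=e^{\boldsymbol\sigma_\mu\cdot\mathbf v/s+\omega_\mu},\qquad \omega_\mu=\ell_\mu-\theta x_\mu,\qquad\theta=\epsilon t.$$

Write $\langle\cdot\rangle$ for the average over species and $\|a\|=\langle a^2\rangle^{1/2}$. The potential

$$F(\mathbf v,\theta)=\big\langle e^{\boldsymbol\sigma\cdot\mathbf v/s+\omega}\big\rangle-m\mathbf R\cdot\mathbf v\tag{6}$$

is jointly convex and has $\nabla F=m(\mathbf T-\mathbf R)$. For linear depletion, $\mathbf v$ therefore performs a driven gradient descent on $F$.

The potential can remain bounded at large $|\mathbf v|$ only in directions where

$$W(\mathbf v)=s^{-1}\big\|\big((\boldsymbol\sigma-p\mathbf R)\cdot\mathbf v\big)_+\big\|$$

is small. Every Farkas vector has $W(-\mathbf y)=0$. We let $\mathbf e$ be a unit vector that minimizes $W$. This extends the notion of a Farkas direction to both sides of the transition.

## Analytical determination of the critical dynamics

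Let $\mathrm{Var}_+$ and $\mathrm{Cov}_+$ be conditional on $G>0$, and define

$$B_1=\frac H{2J},\qquad B_0=B_1\Big[\mathrm{Var}\,\ell+\mathrm{Var}_+\log G+\frac{\mathrm{Cov}_+(G,\log G)^2}{1-\mathrm{Var}_+G}\Big],$$

$$\Gamma=\frac{s^2}{p}\Big(\sum_i\frac{e_i^2}{\gamma_i}\Big)^{-1},\qquad \varsigma^2=\frac{\kappa^2}2+\frac{H(\mathbb EG^4-I^2)-2I^2}{4J^2}.$$

For binary strategies and a common slope $\gamma$ one has $\Gamma=(1-p)\gamma$.

**Theorem.** *Let $r>0$, assume (2) and (4), and consider case (G) or (B). There is a random number $\Delta_N$, depending on the sample only through $\hat\sigma$ and $\mathbf R$, with the following properties.*

*(a) Let $U(\tau)$ be the solution, positive for $\tau>0$, of*

$$\frac{dU}{d\tau}=\Gamma\Big[\Delta_N+\mathbf e\cdot\boldsymbol\phi(\tau)+\frac{B_0+B_1\varepsilon^2\tau^2}{U^2}\Big],\qquad U(0)=0.\tag{7}$$

*For all $0<\tau_0<\tau_1<\infty$,*

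$$\sup_{\tau_0\le\tau\le\tau_1}\big|\,sL^2\big(\mathbf h(L^3\tau)-\mathbf 1\big)-U'(\tau)\,\mathbf e\,\big|\longrightarrow0\tag{8}$$

*in probability, uniformly over all admissible $\boldsymbol\phi$ and $f_i$.*

*(b) $\Delta_N$ converges in law to a Gaussian with mean $\Delta$ and variance $\vartheta^2\varsigma^2$.*

*(c) For every $\eta>0$ the following holds with probability tending to one. Every Farkas vector satisfies $\big|\mathbf y/|\mathbf y|+\mathbf e\big|\le\eta$. If $\Delta_N<-\eta$, then (5) has a strictly positive solution. In case (G), if $\Delta_N>0$, then (5) has no solution.*

Several consequences can be read off from (7). Limits $\tau\to\infty$ are taken after the limit in the theorem.

*One vulnerable direction.* The driving enters only through $\mathbf e\cdot\boldsymbol\phi$, and the response points along $\mathbf e$. On both sides of the transition the community is thus shielded, to leading order, against all other components of the driving.

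*Memory.* Let $\varepsilon=0$ and $\Delta_N<0$. Suppose the driving holds $\Delta_N+\mathbf e\cdot\boldsymbol\phi$ at a value $\Delta_1>0$ for a long time $\tau_*$ and is then switched off. The amplitude first grows to about $\Gamma\Delta_1\tau_*$ and then decreases at the speed $\Gamma|\Delta_N|$. The availabilities therefore remain uneven, with reversed sign, for a further time close to $\tau_*\Delta_1/|\Delta_N|$. A shielded stationary state exists throughout this period, but the community is not in it.

*Critical slowing down.* Let $\boldsymbol\phi=0$ and $\varepsilon=\vartheta=0$. For $\Delta=0$,

$$|\mathbf h(t)-\mathbf 1|\sim s^{-1}(\Gamma B_0/9)^{1/3}\,t^{-2/3}.$$

With Gaussian strategies and $S=\alpha_cN+O(1)$ this holds for all $1\ll t\ll N^{3/4}$. For $\Delta<0$ the amplitude approaches $\sqrt{B_0/|\Delta|}$ at the rate $2\Gamma|\Delta|^{3/2}/\sqrt{B_0}$. The relaxation time thus scales as $(\alpha-\alpha_c)^{-3/2}$.

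*Cost scatter.* For $\boldsymbol\phi=0$ and $\varepsilon>0$, the speed $U'$ tends to the positive root of $w^2(w-\Gamma\Delta_N)=\Gamma B_1\varepsilon^2$. This agrees with the expansion of the replica equations of [1] at the critical line.

*Finite size.* In case (G) take $L=N^{1/4}$ and $\alpha=\alpha_c+a/\sqrt N$. The availabilities then deviate from one by order $N^{-1/2}$ in Euclidean norm over times of order $N^{3/4}$. The probability that (5) is solvable tends to $\mathbb P\big(g<aHI/(2J\varsigma)\big)$. As $\kappa\to0$ one finds $\varsigma^2\to\pi/16$, in agreement with Wendel's formula [9]. Exact solvability probabilities and Gaussian transition curves are known for related Gaussian problems [10,11]. Here the same random number also governs the trajectory.

The proof rests on two static facts. Put $\mathbf b=m\,\delta\mathbf R$.

**Lemma 1.** *For every $\eta>0$ there is $c>0$ such that, with probability tending to one, $W(\mathbf v)\ge c$ for all unit vectors with $|\mathbf b\cdot\mathbf v-\kappa|\ge\eta$.*

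On the convex set where $W$ is small, the Euclidean norm is therefore almost linear. This forces the set to be almost a ray. To describe the potential along that ray we set

$$E(\mathbf Y,\theta)=L\big(F(L\mathbf Y,\theta)-\Sigma_*\big),\qquad \Sigma_*=1+\mathbb E\ell-\mathbb E\big[(G/J)\log(G/J)\big].$$

**Lemma 2.** *For fixed $U>0$ and $\theta\in\mathbb R$, the minimum of $E(\mathbf Y,\theta)$ over $\mathbf b\cdot\mathbf Y=\kappa U$, $|\mathbf Y|\le2U$ equals $V(U,\theta)+o(1)$ in probability, where*

$$V(U,\theta)=-\Delta_NU+\frac{B_0+B_1\theta^2}{U}.\tag{9}$$

The term proportional to $1/U$ comes from the entropy of the abundances. Equation (7) is the driven gradient flow of $V$. Passing from a limit of potentials to a limit of flows follows the general idea of [12].

## Conclusion

For heterogeneous influxes, and under weak and slow driving, the dynamics of MacArthur's model near its transition has a single collective degree of freedom. Its direction is that of the Farkas vector, and its amplitude obeys (7). This one equation gives the critical relaxation, the rounding by cost scatter and the nonlinear response to the environment. For Gaussian strategies it also gives the finite-size scaling.

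Three questions are left open. We have not treated the end point $r=0$, nor times much longer than $L^3$. We expect the finite-size statements to hold for binary strategies as well, but our comparison with the Gaussian case is not precise enough to show this.

---

# Supplementary material

## The problem

We prove the lemmas first in case (G) and then in case (B), and finally deduce the theorem. The symbols $o$ and $O$ are meant in probability. The letters $c,C$ denote positive constants.

Put $\xi_{\mu i}=(\sigma_{\mu i}-p)/s$ and $\rho=mr$. Then $|\mathbf b|=\rho+O(N^{-1/2})$, and (3) gives

$$\rho^2=\kappa H/J,\qquad 1-\kappa^2/\rho^2=I/H.\tag{S1}$$

The function $W(\mathbf v)=\|(\boldsymbol\xi\cdot\mathbf v-\mathbf b\cdot\mathbf v)_+\|$ is subadditive and positively homogeneous. Legendre duality gives

$$F(\mathbf v,\theta)=\max_{\nu\ge0}\big[\Sigma(\nu)+\mathbf v\cdot\mathbf q(\nu)\big],\tag{S2}$$

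$$\Sigma(\nu)=\langle\nu-\nu\log\nu+\omega\nu\rangle,\qquad \mathbf q(\nu)=\langle\nu\boldsymbol\xi\rangle-\mathbf b+m(\langle\nu\rangle-1)\mathbf 1 .$$

The system (5) reads $\mathbf q(\nu)=0$. With $y=m\mathbf R\cdot\mathbf v$ we also have

$$F=e^y\big\langle e^{(\boldsymbol\xi-\mathbf b)\cdot\mathbf v+\omega}\big\rangle-y\ \ge\ 1+\log\big\langle e^{(\boldsymbol\xi-\mathbf b)\cdot\mathbf v+\omega}\big\rangle.\tag{S3}$$

Our main tool is Gordon's inequality [13] in the min-max form of [14]. Its two-sided use for convex problems goes back to Stojnic. Let $\xi_{\mu i},g_0,g_\mu,z_i$ be independent standard Gaussians. Let $\nu$ and $\mathbf v$ range over compact sets, let $\Phi(\nu,\mathbf v)$ be continuous, and put

$$\mathcal P^+=\langle\nu\,\boldsymbol\xi\cdot\mathbf v\rangle+\frac{g_0\|\nu\||\mathbf v|}{\sqrt S}+\Phi,\qquad \mathcal A=|\mathbf v|\langle g\nu\rangle+\frac{\|\nu\|\,\mathbf z\cdot\mathbf v}{\sqrt S}+\Phi .$$

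Then, with $\succeq$ denoting stochastic domination,

$$\min_{\mathbf v}\max_\nu\mathcal P^+\ \succeq\ \min_{\mathbf v}\max_\nu\mathcal A\ \ge\ \max_\nu\min_{\mathbf v}\mathcal A\ \succeq\ \max_\nu\min_{\mathbf v}\mathcal P^+.\tag{S4}$$

We apply this conditionally on $\mathbf b$ and $\omega$. Subscripts $\parallel$ and $\perp$ denote components along and orthogonal to $\mathbf b$.

## The direction of the Farkas vector

*Proof of Lemma 1 in case (G).* For a unit vector with $k=\mathbf b\cdot\mathbf v$,

$$W(\mathbf v)=\max\{\langle\nu(\boldsymbol\xi\cdot\mathbf v-k)\rangle:\ \nu\ge0,\ \|\nu\|\le1\}.$$

Apply the first inequality of (S4) to the unit vectors with $|k-\kappa|\ge\eta$. The $g_0$ term is $o(1)$. Choose $\nu\propto(g-k)_+$ and use $\mathbf z\cdot\mathbf v\ge-|z_\parallel|-|\mathbf z_\perp|\sqrt{1-k^2/|\mathbf b|^2}$. Up to a uniform error $o(1)$, this bounds $\max_\nu\mathcal A$ from below by

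$$\Psi(k)=\sqrt{\mathbb E(g-k)_+^2}-\sqrt{H(1-k^2/\rho^2)},\qquad|k|\le\rho.$$

The function $\Psi$ is strictly convex, and $\Psi(\kappa)=\Psi'(\kappa)=0$ by (S1). It is therefore bounded away from zero for $|k-\kappa|\ge\eta/2$. ∎

By homogeneity, Lemma 1 implies $\mathbf b\cdot\mathbf v=\kappa|\mathbf v|+o(1)$ for bounded vectors with $W(\mathbf v)=o(1)$. If $\mathbf v$ and $\mathbf v'$ are two such vectors, so is their sum. Hence $|\mathbf v+\mathbf v'|=|\mathbf v|+|\mathbf v'|+o(1)$, which gives

$$|\mathbf v'|\,\mathbf v=|\mathbf v|\,\mathbf v'+o(1).\tag{S5}$$

## The potential along the Farkas vector

This section and the next prove Lemma 2 in case (G). Note that $N^{-1/2}=O(L^{-2})$.

Fix $U$ and $\theta$, let $\beta$ be $1/(LU)$ or $0$, and put $B=B_0+B_1\theta^2$ and $n_*=\sqrt I/J$. Let $M(\beta)$ be the saddle value of the concave-convex function

$$\mathcal P(\nu,\mathbf v)=\beta\big(\Sigma(\nu)-\Sigma_*\big)+\mathbf v\cdot\mathbf q(\nu)$$

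on the sets

$$\mathcal N=\{\nu\ge0:\|\nu\|\le2n_*\},\qquad\mathcal K=\{\mathbf v:\mathbf b\cdot\mathbf v=\kappa,\ |\mathbf v|\le2\}.$$

We define $\Delta_N=-L^2M(0)$. The term containing $\beta$ is $O(1/L)$ on $\mathcal N$. For small $\eta>0$ let $\mathcal N_\eta$ and $\mathcal K_\eta$ be the subsets on which $\big|\|\nu\|-n_*\big|\le\eta$ and $\big||\mathbf v|-1\big|\le\eta$.

Writing $\langle\nu\rangle=1+j/\sqrt N$, the auxiliary function in (S4) is

$$\mathcal A=\beta(\Sigma-\Sigma_*)-\kappa+|\mathbf v|\langle g\nu\rangle+\mathbf v\cdot\mathbf k,\qquad \mathbf k=\frac{\|\nu\|\mathbf z}{\sqrt S}+\frac{mj\mathbf 1}{\sqrt N}.$$

The vectors $\mathbf z,\mathbf 1,\mathbf b$ are orthogonal up to angles $O(N^{-1/2})$. Put $G_\mu=(g_\mu-\kappa)_+$ and $\nu^*=G/\langle G\rangle$.

*Step 1: far from $\nu^*$.* Choose the unit vector in $\mathcal K$ whose orthogonal part is opposite to $\mathbf k_\perp$. By (S1), uniformly on $\mathcal N$,

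$$\min_{\mathbf v\in\mathcal K_\eta}\mathcal A\le\langle G\nu\rangle-\sqrt{I\|\nu\|^2+Im^2j^2/H}+o(1)(1+|j|).\tag{S6}$$

Since $\|G\|^2\to I$, the Cauchy-Schwarz inequality shows that the right side is at most $o(1)$. For each $\eta'>0$ it is at most $-c(\eta')$ unless $\|\nu-\nu^*\|+|j|\le\eta'$.

*Step 2: near $\nu^*$.* Take $\eta'$ small compared with $\eta$, and write $\nu=(1+j/\sqrt N)(\nu^*+\psi)$ with $\langle\psi\rangle=0$. Minimizing over $\mathbf v_\perp$ gives

$$\min_{\mathbf v}\mathcal A=\beta(\Sigma-\Sigma_*)-\kappa+\frac{\kappa}{|\mathbf b|}(k_\parallel+\Omega),\qquad\Omega^2=\langle g\nu\rangle^2-|\mathbf k_\perp|^2.\tag{S7}$$

At $\nu^*$ we have $\langle g\nu^*\rangle=H/J+O(N^{-1/2})$ and $\Omega=\Omega_*=\rho+O(L^{-2})$. The minimizer has norm $\kappa\langle g\nu\rangle/(|\mathbf b|\Omega)=1+O(\eta')+o(1)$, so it lies in $\mathcal K_\eta$. Let $-\hat\delta$ be the value of (S7) at $\nu=\nu^*$ and $\beta=0$. It is $O(L^{-2})$.

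Put $A_+=\langle G\psi\rangle$ and $A_-=\langle(\kappa-g)_+\psi\rangle$. We have $A_-\ge0$, because $\psi\ge0$ wherever $G=0$. Expanding the squares gives

$$\Omega^2-\Omega_*^2=-\frac{2H}JA_-+(A_+-A_-)^2-H\|\psi\|^2-m^2j^2+O(L^{-2})(\|\psi\|+|j|).$$

Define the bilinear form

$$Q(\psi,\psi')=J\big[\langle\psi\psi'\rangle-\langle G\psi\rangle\langle G\psi'\rangle/H\big].$$

It is uniformly positive definite, because $I<H$. Concavity of the square root and $\kappa/\rho^2=J/H$ now yield

$$\min_{\mathbf v}\mathcal A\le\beta(\Sigma-\Sigma_*)-\hat\delta-\tfrac12A_--\tfrac12Q(\psi,\psi)-cj^2+O(L^{-2})(\|\psi\|+|j|).\tag{S8}$$

If $A_-=j=0$ and $\|\psi\|=O(1/L)$, equality holds up to $o(L^{-2})$.

*Step 3: the entropy.* We claim that

$$\max_{\mathcal N_\eta}\min_{\mathcal K_\eta}\mathcal A=-\hat\delta+B\beta^2+o(L^{-2}).\tag{S9}$$

For $\beta=0$ this follows from (S6) and (S8). Let $\beta>0$.

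On $\{G>0\}$ put $\zeta=\omega-\log G$, and let a tilde denote subtraction of the conditional mean on this event. Define

$$\psi^*=\frac1J\Big[\tilde\zeta+\tilde G\,\frac{\mathrm{Cov}_+(\zeta,G)}{1-\mathrm{Var}_+G}\Big]\mathbb 1_{G>0}.$$

A direct calculation gives $\mathbb E\psi^*=0$, $\mathbb E[\zeta\psi^*]=2B$ and, for some constant $c_*$,

$$J\big[\psi^*-G\,\mathbb E(G\psi^*)/H\big]=\big(\omega-\log(G/J)+c_*\big)\mathbb 1_{G>0}.\tag{S10}$$

In particular $Q(\psi^*,\psi^*)\to2B$.

For the upper bound, apply $a-a\log a\le a_0-a\log a_0$ with $a_0=\nu^*+L^{-2}$. Since $\Sigma(\nu^*)=\Sigma_*+O(N^{-1/2})$ and $\langle\psi\rangle=0$,

$$\Sigma(\nu)-\Sigma_*-\frac{A_-}{2\beta}\le\Big\langle\psi\Big[\omega+c_*-\log(\nu^*+L^{-2})-\frac{(\kappa-g)_+}{2\beta}\Big]\Big\rangle+O(L^{-2}).$$

On $\{G>0\}$ the bracket approaches the right side of (S10) in the norm $\|\cdot\|$, by dominated convergence. On $\{G=0\}$ we have $\psi\ge0$, and the positive part of the bracket has mean square $O(L^{-1}\log^3L)$. The average is therefore at most $Q(\psi^*,\psi)+o(1)\|\psi\|$. Inserting this in (S8) and maximizing over $\psi$ and $j$ proves the upper bound in (S9).

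For the lower bound, approximate $\psi^*$ in mean square by a bounded centred function $\psi^\circ(g,\omega)$ supported on a set $\{G\ge c\}$. Take $\nu\propto\nu^*+\beta\psi^\circ$ with $\langle\nu\rangle=1$. Then

$$\Sigma(\nu)-\Sigma_*=\beta\,\mathbb E[\zeta\psi^\circ]+o(\beta),$$

and the equality case of (S8) applies. Letting $\psi^\circ\to\psi^*$ completes the proof of (S9).

*Step 4: the saddle points of $\mathcal P$.* Steps 1 and 2 and (S4) give $M(\beta)=o(1)$. Apply the last inequality of (S4) to the $\nu\in\mathcal N$ with $\big|\|\nu\|-n_*\big|\ge\eta$, and use (S6). This shows that for $\nu\in\mathcal N$,

$$\min_{\mathbf v\in\mathcal K}\mathbf v\cdot\mathbf q(\nu)\ge-o(1)\quad\Longrightarrow\quad\|\nu\|=n_*+o(1).\tag{S11}$$

Let $(\hat\nu,\hat{\mathbf v})$ and $(\hat\nu',\hat{\mathbf v}')$ be saddle points, for either value of $\beta$. By concavity, (S11) applies to $\hat\nu$, to $\hat\nu'$ and to their midpoint. The parallelogram law gives $\|\hat\nu-\hat\nu'\|=o(1)$.

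Next put $X=\|(\boldsymbol\sigma\cdot\hat{\mathbf v}/s)_+\|$. The saddle property gives

$$2n_*X-m\mathbf R\cdot\hat{\mathbf v}=\max_{\mathcal N}\hat{\mathbf v}\cdot\mathbf q=o(1),\qquad \|\hat\nu\|X-m\mathbf R\cdot\hat{\mathbf v}\ge\hat{\mathbf v}\cdot\mathbf q(\hat\nu)=o(1).$$

Hence $X$, $\mathbf R\cdot\hat{\mathbf v}$ and $W(\hat{\mathbf v})$ are all $o(1)$. Lemma 1 and (S5) give $|\hat{\mathbf v}|=1+o(1)$ and $|\hat{\mathbf v}-\hat{\mathbf v}'|=o(1)$.

With probability tending to one, all saddle points thus lie in $\mathcal N_\eta\times\mathcal K_\eta$. The constraint $\|\nu\|\le2n_*$ is inactive and, by concavity, may be dropped. By (S2), the minimum in Lemma 2 then equals $L^2U\,M(1/(LU))$.

## Finite size analysis

On $\mathcal N_\eta\times\mathcal K_\eta$ we have $\mathcal P^+=\mathcal P+g_0(n_*+O(\eta))/\sqrt S$. This set contains a saddle point of $\mathcal P$. Both ends of (S4) therefore equal

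$$M(\beta)+g_0n_*/\sqrt S+O(\eta N^{-1/2}).$$

Let $\eta\to0$ and use (S9). Conditionally on $\mathbf b$ and $\omega$, the variables

$$L^2\big(M(\beta)-B\beta^2+g_0n_*/\sqrt S\big)\qquad\text{and}\qquad-L^2\hat\delta\tag{S12}$$

have asymptotically the same law.

Linearizing (S7) at $\nu^*$ gives

$$\hat\delta=\frac{HI}{2J}(\alpha_c-\alpha)+\kappa\frac{|\mathbf b|-\rho}{\rho}-\frac{\langle G^2\rangle-I}{2J}+\frac{n_*}{\sqrt S}\Big[\sqrt{\tfrac IH}\,\big(|\mathbf z_\perp|-\sqrt N\big)-\frac\kappa\rho z_\parallel\Big]+o(L^{-2}).$$

The three random terms are independent and asymptotically centred Gaussian. Their variances are

$$\frac{\kappa^2}{2N},\qquad\frac{\mathbb EG^4-I^2}{4J^2S},\qquad\frac{n_*^2}{S}\Big(1-\frac I{2H}\Big).$$

Since $g_0$ is independent of $M(\beta)$, we may divide the characteristic functions in (S12). This subtracts $n_*^2/S$ from the variance and leaves $\varsigma^2/N$ to leading order. Taking $\beta=0$ proves part (b) of the theorem. It also follows that $L^2(M(\beta)-B\beta^2)$ and $L^2M(0)$ have asymptotically the same tight conditional law.

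It remains to show that they agree sample by sample. The function $M(\beta)$ is Lipschitz in the matrix $\xi$. Where it is differentiable, its gradient lies in the convex hull of the matrices $\hat\nu\hat{\mathbf v}^T/S$ formed from saddle points. The gradient of $M(\beta)-M(0)$ thus has Frobenius norm at most $CN^{-1/2}$ always, and $o(N^{-1/2})$ in probability by Step 4.

By the Gaussian Poincaré inequality, the conditional variance of $M(\beta)-M(0)$ is $o(1/N)$. The two variables above therefore differ asymptotically by a constant. As their laws agree, this constant is zero. Hence

$$M(\beta)=M(0)+B\beta^2+o(L^{-2}),$$

which is Lemma 2 in case (G). ∎

Finally, Step 4 gives $\sup_{\nu\ge0}\hat{\mathbf v}\cdot\mathbf q(\nu)=M(0)$ for $\beta=0$. If $\Delta_N>0$, then $\mathbf q$ cannot vanish. This proves the last assertion of (c).

## Bounded strategies

In case (B) we set $\Delta_N=\Delta$. We use Lindeberg's method [15], the separation of large coordinates from [16], and leave-one-out estimates as in [17,18].

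*Replacement.* Let $\nu$ range over a compact subset of $[0,N^{0.05}]^S$ and $\mathbf v$ over a compact subset of $[-N^{-0.45},N^{-0.45}]^N$. Let $\Phi$ be Hölder continuous with a fixed exponent and a polynomially bounded constant. Then the mean and the law of

$$\min_{\mathbf v}\max_\nu\big(\langle\nu\,\boldsymbol\xi\cdot\mathbf v\rangle+\Phi\big)$$

change by $o(1)$ if $\xi$ is replaced by a Gaussian matrix.

To see this, restrict both variables to nets with $e^{O(N\log N)}$ points, and replace the minimum and maximum by log-sum-exp at inverse temperature $N^{1.05}$. Both operations change the value by $o(1)$. Each $\xi_{\mu i}$ has a coefficient of size at most $CN^{-1.4}$. The third derivative of a smooth test function of the result is therefore at most $CN^{2.1}N^{-4.2}$. Replacing the $SN$ entries one at a time costs $O(N^{-0.1})$.

*Proof of Lemma 1.* Split a unit vector as $\mathbf v'+\mathbf v''$, where $\mathbf v'$ collects the coordinates larger than $N^{-0.45}$ in modulus. There are at most $N^{0.9}$ of them, so $\mathbf b\cdot\mathbf v'=o(1)$. As $\xi$ has operator norm $O(\sqrt N)$, it suffices to let $\mathbf v'$ and its support range over a net of size $e^{o(N)}$.

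For fixed $\mathbf v'$ let $\mathcal W$ be the minimum over the admissible $\mathbf v''$ of

$$\max\{\langle\nu(\boldsymbol\xi-\mathbf b)\cdot\mathbf v\rangle:\ 0\le\nu\le K_0,\ \|\nu\|\le1\}\ \le\ W(\mathbf v).$$

Changing $\xi_{\mu i}$ raises $\mathcal W$ by at most $CK_0|v_i|/S$, where $\mathbf v$ is the current minimizer. If the squares of such one-sided increments always sum to at most $a$, then $\mathbb P(\mathcal W<\mathbb E\mathcal W-u)\le e^{-u^2/(2a)}$ [19, Theorem 6.7]. Here $a=CK_0^2/S$, which beats the size of the net. It is thus enough to bound $\mathbb E\mathcal W$ from below.

Replace the columns outside the support of $\mathbf v'$ by Gaussian ones and apply (S4) as in case (G). Put $w^2=1-|\mathbf v'|^2$. Then $\mathbb E\mathcal W$ is at least

$$\min_k\Big[\sqrt{\mathbb E(\boldsymbol\xi_1\cdot\mathbf v'+wg-k)_+^2}-\sqrt{H(w^2-k^2/\rho^2)}\Big]-CK_0^{-1/2}-o(1),$$

where $|k|\le\rho w$ and $|k-\kappa|\ge\eta/2$. The term with $K_0$ bounds the loss from truncating $\nu$, by the fourth moment.

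The function $y\mapsto\mathbb E(y+wg-k)_+^2$ is convex, with second derivative at least $2\mathbb P(g>\rho)$ for $y>0$. The variable $\boldsymbol\xi_1\cdot\mathbf v'$ is centred and has bounded kurtosis. The expectation under the first root is therefore at least $\mathbb E(wg-k)_+^2+c(1-w^2)$. By the properties of $\Psi$, the resulting continuous lower bound on the bracket is positive except at $(w,k)=(1,\kappa)$. Compactness and a large choice of $K_0$ finish the proof. ∎

*Proof of Lemma 2.* Adding $L^{-4}|\mathbf v|^2/2$ to $F$ changes the minimum in Lemma 2 by $O(1/L)$. We first keep $L$ fixed and let constants depend on it. We show that the minimizer and its abundances satisfy

$$\max_\mu\nu_\mu\le N^{o(1)},\qquad\max_i|v_i|\le N^{-1/2+o(1)},\tag{S13}$$

both for bounded and for Gaussian strategies.

By (S3) and Jensen's inequality, $F\ge-C(1+|\mathbf v|)$. The two multiples of $\mathbf b$ with $\mathbf b\cdot\mathbf v=(1\pm\frac12)\kappa LU$ lie strictly inside the ball $|\mathbf v|\le2LU$ and have $F=O(1)$. The Lagrange multipliers of both constraints are therefore $O(1)$. Our minimizer is thus the unconstrained minimizer of

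$$\tilde F=F+\tfrac\lambda2|\mathbf v|^2-\iota\,\mathbf b\cdot\mathbf v$$

for some $(\lambda,\iota)$, which we may assume to lie in a compact subset of $(0,\infty)\times\mathbb R$.

Condition on typical $\mathbf b$ and $\omega$. The estimates below then fail with probability smaller than any power of $N$. The minimizer is Lipschitz in $(\lambda,\iota)$, so a union bound over a polynomial grid allows us to fix these parameters.

Comparison with $\mathbf v=0$ and (S3) bound $|\mathbf v|$, $|\mathbf 1\cdot\mathbf v|$ and $\langle\nu\rangle$ by $C$. The same holds for the minimizer $\mathbf v^{(\mu)}$ without species $\mu$, and for the minimizer $\mathbf v^{[i]}$ subject to $v_i=0$.

Adding an increasing function of $\boldsymbol\sigma_\mu\cdot\mathbf v$ to the objective cannot increase this quantity at the minimizer. Hence $\nu_\mu\le\exp(\boldsymbol\sigma_\mu\cdot\mathbf v^{(\mu)}/s+\omega_\mu)$. Since $\mathbf v^{(\mu)}$ is independent of $\boldsymbol\sigma_\mu$, a sub-Gaussian tail bound gives the first estimate in (S13). It also applies to the abundances $\nu^{[i]}$ that belong to $\mathbf v^{[i]}$.

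By strong convexity,

$$\lambda|v_i|\le|\partial_i\tilde F(\mathbf v^{[i]})|\le|\langle\xi_{\cdot i}\,\nu^{[i]}\rangle|+m|\langle\nu^{[i]}\rangle-1|+C|b_i|.$$

The first term is at most $N^{-1/2+o(1)}$, because $\nu^{[i]}$ is independent of column $i$. The last term obeys the same bound. For the middle term, average the stationarity equations of $\mathbf v^{[i]}$ over the other resources, and use that the corresponding row sums of $\xi$ are at most $N^{1/2+o(1)}$ in modulus. This proves (S13).

The saddle point associated with (S2) therefore lies in the boxes of the replacement argument. For bounded $L$, the minimum has asymptotically the same law as for Gaussian strategies. A diagonal argument gives Lemma 2 for slowly diverging $L$ and rational $U,\theta$. Convexity extends it to all $U,\theta$. ∎

## The dynamics

As $\Delta_N$ is tight, we may assume $|\Delta_N|\le C$. For bounded $\mathbf Y$ and $\theta$ the lemmas have three consequences.

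**(i)** *If $E(\mathbf Y,\theta)\le CL$, then $\mathbf Y=|\mathbf Y|\mathbf e+o(1)$ and $\mathbf b\cdot\mathbf Y=\kappa|\mathbf Y|+o(1)$.*

Indeed, (S3) and $a_+^2\le2e^a$ give $W(\mathbf Y)=O(1/L)$. Applied to a minimizer from Lemma 2, this shows $W(\mathbf e)=o(1)$. Now use (S5). The same argument proves the statement on Farkas vectors in (c).

**(ii)** *Locally uniformly in $U>0$ and $\theta$, the minimizers $\mathbf Z(U,\theta)$ of Lemma 2 satisfy $\mathbf Z=U\mathbf e+o(1)$ and $E(\mathbf Z,\theta)=V(U,\theta)+o(1)$. Moreover, $E(\mathbf Y,\theta)\ge V(U,\theta)-o(1)$ for all $\mathbf Y$ with $|\mathbf Y|=U$.*

The constrained minimum is convex in $(U,\theta)$, so the convergence in Lemma 2 is locally uniform. The rest follows from (i).

**(iii)** *For small fixed $U_0$ we have $E(\mathbf Y,\theta)\ge c/U_0$ on $|\mathbf Y|\le U_0$.*

We may assume $E\le L$. The midpoint of $\mathbf Y$ and $\mathbf Z(4U_0-|\mathbf Y|,\theta)$ then has norm $2U_0+o(1)$. Convexity and (ii) give $E\ge2B_0/(3U_0)-CU_0-o(1)$.

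If $\Delta_N<-\eta$, then by (ii) the values of $E(\cdot,0)$ on a large sphere exceed its value at $\mathbf Z(1,0)$. Thus $F$ has a critical point, which gives a strictly positive solution of (5). This completes (c).

The proof of (a) is deterministic and uses only (i)–(iii). This explains the uniformity in $\boldsymbol\phi$ and $f_i$.

The right side of (7) decreases in $U$, so its positive solution is unique. Existence and the bound $U\le C\tau^{1/3}$ on $[0,\tau_1]$ follow from the equation for $U^3$. Put

$$\mathbf Y(\tau)=\mathbf v(L^3\tau)/L,\qquad \mathbf d=\nabla E(\mathbf Y,\varepsilon\tau)-\boldsymbol\phi=mL^2\big(\mathbf T-\mathbf R(t)\big),$$

$$D=|\mathbf d|,\qquad P=-\mathbf Y'\cdot\mathbf d\ge0,\qquad\hat\Gamma=\mathrm{diag}(s^2\gamma_i/p),\qquad|\mathbf y|_*^2=\mathbf y\cdot\hat\Gamma^{-1}\mathbf y.$$

We have $\mathbf Y'=sL^2(\mathbf h-\mathbf 1)$, and (2) gives

$$\mathbf Y'=-\hat\Gamma\mathbf d+\mathbf w,\qquad|\mathbf w|\le CL^{-2}P,\qquad D\le C\sqrt P+CL^{-2}P.\tag{S14}$$

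The last bound follows from $P=\mathbf d\cdot\hat\Gamma\mathbf d-\mathbf w\cdot\mathbf d$. We stop the trajectory at $\tau_1$, or earlier if $|\mathbf Y|$ reaches $1+\max_{[0,\tau_1]}U$.

*Step 1: dissipation.* Joint convexity gives, for any $\mathbf Z$ and $\theta'$,

$$E(\mathbf Y,\theta)+\nabla E\cdot(\mathbf Z-\mathbf Y)+\partial_\theta E\,(\theta'-\theta)\le E(\mathbf Z,\theta').\tag{S15}$$

Take $\theta'=\theta\pm1$ and $\mathbf Z=\mathbf Z(1,\theta')$. Since $E\ge-C$ by (ii) and (iii), we get $|E|+|\partial_\theta E|\le C(1+D)$. The energy $\mathcal H=E-\boldsymbol\phi\cdot\mathbf Y$ therefore obeys

$$\mathcal H'=-P+\varepsilon\,\partial_\theta E-\boldsymbol\phi'\cdot\mathbf Y\le-P/2+C.\tag{S16}$$

As $\mathcal H(0)\le CL$, we obtain $\mathcal H\le CL$ and $\int|\mathbf w|\,d\tau\le C/L$. In particular, (i) applies at all times.

The bounds $\mathcal H\le CL$ and $\mathcal H\le C(1+D)$, together with (S14), imply $\mathcal H\le C(1+\sqrt P)$. Thus $\mathcal H'\le C-c\mathcal H_+^2$. For each small fixed $\tau_a>0$ this gives

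$$\mathcal H(\tau)\le C/\tau_a,\qquad\int_{\tau_a}^{\tau}P\le C/\tau_a\qquad(\tau\ge\tau_a).\tag{S17}$$

*Step 2: the initial layer.* Let $U_0=\tau_a^{1/3}$. Let $\mathbf Z(\tau)$ interpolate linearly in $\theta=\varepsilon\tau$ between $\mathbf Z(U_0,0)$ and $\mathbf Z(U_0,\varepsilon\tau_1+1)$. Then $|\mathbf Z|\le2U_0$ and $|\mathbf Z'|\le C$, and convexity gives $E(\mathbf Z,\theta)\le C/U_0$. By (S14) and (S15),

$$\frac{d}{d\tau}|\mathbf Y-\mathbf Z|_*^2\le C/U_0+C|\mathbf w|.$$

Hence $|\mathbf Y|\le C\tau_a^{1/3}+o(1)$ on $[0,\tau_a]$, with $C$ independent of $\tau_a$.

*Step 3: the amplitude.* For $\tau\ge\tau_a$, (S17) and (iii) keep $|\mathbf Y|$ away from zero. Apply (S15) to the minimizers at $(|\mathbf Y|,\theta)$, $(|\mathbf Y|\pm u,\theta)$ and $(|\mathbf Y|,\theta\pm u)$. Use (i) and (ii), and let $u\to0$ after $N\to\infty$. With $V$ evaluated at $(|\mathbf Y|,\theta)$, this yields

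$$|E-V|+|\mathbf e\cdot\nabla E-\partial_UV|+|\partial_\theta E-\partial_\theta V|\le o(1)(1+D).\tag{S18}$$

Note that $\Gamma=|\mathbf e|_*^{-2}$. The quantity $\tilde U=\Gamma\,\mathbf e\cdot\hat\Gamma^{-1}\mathbf Y$ equals $|\mathbf Y|+o(1)$ and satisfies $\tilde U'=-\Gamma\,\mathbf e\cdot\mathbf d+O(|\mathbf w|)$. By (S17) and (S18) it solves (7) up to an error whose modulus has integral $o(1)$. As the right side of (7) decreases in $U$,

$$|\tilde U-U|\le|\tilde U(\tau_a)-U(\tau_a)|+o(1)\le C\tau_a^{1/3}+o(1).$$

Since $\tau_a$ is arbitrary, the trajectory is not stopped before $\tau_1$, and $\mathbf Y=U\mathbf e+o(1)$ uniformly on $[0,\tau_1]$.

*Step 4: the availabilities.* We use the Lyapunov function of [1,2] in the scaled form

$$\Lambda=pL^4\Big[\sum_i\int_0^{T_i-R_i(t)}f_i(a)\,da+\epsilon\sum_\mu x_\mu n_\mu\Big].$$

The population dynamics decreases $\Lambda$. Only the driving can increase it, and $\Lambda'\le\mathbf Y'\cdot\boldsymbol\phi'$. As long as $D\le L$, (2) gives

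$$\Lambda=\tfrac12(1+o(1))\,\mathbf d\cdot\hat\Gamma\mathbf d-\varepsilon\,\partial_\theta E.\tag{S19}$$

By (S14) and (S17), $D\le C$ at some time in $[\tau_0/4,\tau_0/2]$, and $\int|\mathbf Y'|\,d\tau\le C$ from then on. Thus $\Lambda\le C$ from then on, and (S19) gives $D^2\le C(1+D)$ while $D\le L$. By continuity, $D\le C$ on $[\tau_0/2,\tau_1]$.

On this interval the errors in (S18) are uniformly $o(1)$. Consequently

$$\mathbf e\cdot\mathbf d=-U'/\Gamma+o(1),\qquad P=\mathbf d\cdot\hat\Gamma\mathbf d+o(1),\qquad\Lambda=P/2-\varepsilon\,\partial_\theta V+o(1).$$

Integrate the identity in (S16) over $[\tau-u,\tau]$ and compare it with the same identity for the solution of (7). This gives $\int P=\int U'^2/\Gamma+o(1)$. The bound $\Lambda'\le C$ gives $P(\tau)\le P(\tau')+Cu+o(1)$ for all $\tau'$ in that interval. Averaging over $\tau'$ and letting $u\to0$, we find $P\le U'^2/\Gamma+o(1)$ uniformly on $[\tau_0,\tau_1]$. Therefore

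$$|\hat\Gamma\mathbf d+U'\mathbf e|_*^2=\mathbf d\cdot\hat\Gamma\mathbf d+2U'\,\mathbf e\cdot\mathbf d+U'^2/\Gamma\le o(1).$$

By (S14) this means $\mathbf Y'=U'\mathbf e+o(1)$, which is (8). ∎
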